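\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}
\newcommand{\Ca}{\mathcal C}

\begin{document}

\title{The latent width of polynomial decoders, up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear decoder can rebuild a bipartite wavefunction from far fewer latent variables than its Schmidt rank. For decoders of degree $p$, Wang, Paul and Fu bounded the necessary width from below in terms of the rank $R$, and from above in terms of the subsystem dimension $D$. These bounds can be exponentially far apart in the number of qubits. Here we determine both the typical and the worst-case width, for all $R$, $D$ and $p\geq2$, up to an absolute additive constant. For $p\geq6$ the constant is one, which is optimal. The width is the point $K$ at which $\mathcal E_p(K)/D+K/R$ reaches about one, where $\mathcal E_p(K)$ is the entangling power. The upper bound is an exact representation of every state, with no genericity assumption.
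\end{abstract}

\maketitle

\paragraph*{\textbf{Introduction.}}
The cost of describing a bipartite state depends on how its two halves may be recombined. If the recombination is bilinear, the cost is the Schmidt rank. Neural-network wavefunctions~\cite{CT} recombine their features nonlinearly, and can use far fewer of them.

Wang, Paul and Fu~\cite{WPF} quantified this for polynomial decoders. They showed that degree $p$ and width $K$ generate Schmidt rank up to the entangling power $\mathcal E_p(K)=\N_p(K)\equiv\binom{K+p}{p}$. Let $K_p(M)$ be the least $K$ with $\N_p(K)\geq M$. Their theorem places the minimum width of a state of rank $R$, whose larger subsystem has dimension $D$, in the range
\begin{equation}
K_p(R)\leq K_{\min}\leq K_p(D).\label{eq:old}
\end{equation}
This settles the case $R=D$. For $R=\sqrt D$ and fixed $p$, however, the two ends are of order $D^{1/2p}$ and $D^{1/p}$.

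The same geometry occurs in Raz's theory of elusive functions~\cite{Raz}. L\^e~\cite[Lemma 4.4]{Le} showed by counting parameters that, for $K<R$ and $D>R\N_p(K)/(R-K)$, some $D$ points of $\C^R$ lie on no degree-$p$ image of $\C^K$. The converse of such a count is an interpolation problem. Problems of this type have been solved for \emph{general} points on curves~\cite{LV} and on certain Veronese varieties~\cite{LP,Shang}. A bound valid for every state must also handle arbitrarily degenerate points.

In this work we prove that the count is sufficient for every configuration, once a bounded number of latent variables is added. Up to that constant, the typical and worst-case widths are both given by
\begin{equation}
\frac{\mathcal E_p(K)}{D}+\frac KR\simeq1.\label{eq:law}
\end{equation}
The first term alone gives the upper bound in Eq.~\eqref{eq:old}. The second is the gain from adapting the encoders to the state.

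\paragraph*{\textbf{Neural-network encoding.}}
Let $X_A,X_B$ be finite sets of sizes $D_A,D_B$, and put $D=\max\{D_A,D_B\}$. As in Ref.~\cite{WPF}, a representation of $f:X_A\times X_B\to\C$ of width $K$ is an identity
\begin{equation}
f(x,y)=g\bigl(\phi_A(x),\phi_B(y)\bigr).
\end{equation}
The encoders $\phi_{A,B}$ are arbitrary maps to $\C^K$, and the decoder $g$ has total degree at most $p$ in each of its two arguments. The least possible width is $K_{\min}$.

Define the \emph{capacity} $\Ca_p(K,R)$ as the largest $D$ such that any $D$ points of $\C^R$ lie in the image of a polynomial map $\C^K\to\C^R$ of degree at most $p$. It is infinite for $K\geq R$ and nonincreasing in $R$. Interpolation at general nodes gives $\Ca_p(K,R)\geq\N_p(K)$.

A function of rank $R$ factors as $f(x,y)=a_x\cdot b_y$ with $a_x,b_y\in\C^R$. If the capacity is at least $D$, we can write $a_x=F_A(\phi_A(x))$ and $b_y=F_B(\phi_B(y))$, and take $g(u,v)=F_A(u)\cdot F_B(v)$. Hence
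\begin{equation}
\Ca_p(K,R)\geq D\quad\Longrightarrow\quad K_{\min}\leq K.\label{eq:reduce}
\end{equation}

\paragraph*{\textbf{Low-rank examples.}}
A cubic decoder shows the mechanism. Let $K\geq4$, $R=2(K-1)$ and $D=2\binom{K-1}{3}$. Put $G_j=u_{j+1}-u_j^2$, and let $F$ have the $R$ components $G_j$ and $u_KG_j$, for $j<K$. It vanishes on the curve $u_j=\tau^{2^{j-1}}$, on which we place $D$ general latent points.

To first order, displacing a point changes the pair $(G_j,u_KG_j)$ there by any multiple of $(1,u_K)$, independently for each $j$. Adding polynomials $(P,P')$ to the pair changes the remaining combination by $P'-u_KP$. Let $P,P'$ range over the span of the squarefree cubic monomials in $u_1,\dots,u_{K-1}$. Then $P'-u_KP$ ranges over a span of $D$ distinct powers of $\tau$, so it takes arbitrary values at our points.

By the submersion theorem, every sufficiently small configuration of $D$ targets is attained. Multiplying the map by a constant then attains every configuration. Thus all states of rank $2(K-1)$ can be represented in a dimension $D\sim2\mathcal E_3(K)$, twice what Eq.~\eqref{eq:old} allows.

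Degenerate states can nevertheless defeat a parameter count. Let $f$ be the $(p+2)\times2$ matrix with rows
\begin{equation}
(0,0),\ (1,0),\ \dots,\ (p,0),\ (0,1).\label{eq:bad}
\end{equation}
At width one, the first $p+1$ rows need distinct latent values. The second column is then a polynomial of degree at most $p$ with $p+1$ zeros, which contradicts the last row. So $K_{\min}=2$.

\paragraph*{\textbf{Polynomial decoders.}}
Let $K_*$ be the least integer $K\geq0$ such that
\begin{equation}
R\,\N_p(K)+K(D-K-1)\geq RD.\label{eq:count}
\end{equation}
Both $K=R$ and $K=K_p(D)$ satisfy this, so $K_*\leq\min\{R,K_p(D)\}$.

\medskip
\noindent\textbf{Theorem.}
Let $p\geq2$ and $1\leq R\leq\min\{D_A,D_B\}$. Every $f$ of rank $R$ satisfies
\begin{equation}
K_{\min}\leq K_*+c_p,\label{eq:upper}
\end{equation}
where $c_p=1$ for $p\geq6$, $c_p=4$ for $3\leq p\leq5$, and $c_2$ is an absolute constant. Every $f$ outside a proper algebraic subset of the rank-$R$ matrices satisfies
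\begin{equation}
K_{\min}\geq K_*.\label{eq:lower}
\end{equation}
For no $p\geq2$ can $c_p$ be replaced by zero.
\medskip

The last assertion follows from Eq.~\eqref{eq:bad}, for which $K_*=1$. We do not claim that the constants for $p\leq5$ are optimal.

The lower bound is L\^e's count, with affine changes of latent coordinates taken into account. Say $D=D_A$, and let $K<K_*$, so that $K<D$. If $f$ has a representation of width $K$, its first $R$ columns lie in the image of
\begin{equation}
\mathrm{ev}:(F,z_1,\dots,z_D)\mapsto\bigl(F(z_1),\dots,F(z_D)\bigr),\label{eq:ev}
\end{equation}
where $F:\C^K\to\C^R$ has degree at most $p$. The domain has dimension $R\N_p(K)+KD$. The affine group of $\C^K$ has dimension $K(K+1)$, preserves the fibers, and acts freely where the $z_i$ affinely span $\C^K$. The dimension of the image is therefore at most the left side of Eq.~\eqref{eq:count}, which is less than $RD$. This proves Eq.~\eqref{eq:lower}.

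For the upper bound, we prove in the Supplemental Material that
\begin{equation}
\Ca_p(\kappa+c_p,R)\geq\left\lfloor\frac{R\,\N_p(\kappa)}{R-\kappa}\right\rfloor,\qquad1\leq\kappa<R.\label{eq:cap}
\end{equation}
Take $\kappa=K_*$. By Eq.~\eqref{eq:count} the right side is at least $D$, so Eq.~\eqref{eq:reduce} gives Eq.~\eqref{eq:upper}. The remaining cases are trivial: width $R$ always suffices, and $K_*=0$ forces $D=1$.

As in the cubic example, Eq.~\eqref{eq:cap} comes from finding a point where $\mathrm{ev}$ vanishes and is a submersion. This requires $R$ polynomials with very many common zeros, at which almost no parameter is wasted. The main difficulty is that $R/K$ is arbitrary, so each latent coordinate must be shared among a fractional number of outputs.

Two regimes illustrate the result; both are derived in the Supplemental Material. At fixed $p$, the typical and worst-case widths are $\kappa_0+O(p)$, where $\kappa_0>0$ solves
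\begin{equation}
\frac{\kappa_0^p}{p!\,D}+\frac{\kappa_0}{R}=1.\label{eq:kappa}
\end{equation}
For $p=2$ and $R\sim\sqrt{2D}$, the bounds $R$ and $K_2(D)$ are asymptotically equal, yet every state has a representation of width $(0.618\ldots+o(1))R$.

For $D=2^p$ with $p$ large, a typical state of rank $\lceil0.39p\rceil$ already needs width at least $K_p(D)-1\simeq0.29p$. This is within one of the width of a maximally entangled state, although the lower bound in Eq.~\eqref{eq:old} is only $1$.

\paragraph*{\textbf{Neural-network implementation.}}
Our decoder consists of two polynomial maps followed by a dot product, and has at most $2R\N_p(K)$ coefficients. For $p\geq3$ every step of the construction works over $\mathbb R$, so a real wavefunction has real encoders and a real decoder obeying Eq.~\eqref{eq:upper}. The theorem concerns width only, and gives no bound on the size of the coefficients.

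In summary, the entangling power, the Schmidt rank and the subsystem dimension together fix the latent width of a typical state to within a constant. No state of the same rank and dimensions needs more than a constant number of additional variables.

\clearpage
\onecolumngrid
\begin{center}
{\large\bf Supplemental Material:\\[2mm] The latent width of polynomial decoders, up to an additive constant}
\end{center}

We prove the capacity bound used in the main text, and then two corollaries. We set $\N_p(j)=0$ for $j<0$, so that $\N_p(j)-\N_p(j-1)=\N_{p-1}(j)$ for every integer $j$.

\begin{theorem}[Capacity bound of the main text]\label{thm:cap}
Eq.~\eqref{eq:cap} holds with $c_p=1$ for $p\geq6$, with $c_p=4$ for $p\geq3$, and with an absolute constant $c_2$ for $p=2$.
\end{theorem}

\paragraph*{\textbf{Regular zeros.}}
Let $F:\C^K\to\C^R$ have degree at most $p$ and vanish on a variety $X$. We call the components of $F$ \emph{outputs}. Let $V$ be a space of restrictions to $X$ of polynomials of degree at most $p$. We call $z_1,\dots,z_D\in X$ \emph{$V$-regular} if the linear map
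\begin{equation}
V^R\times(\C^K)^D\to(\C^R)^D,\qquad(P,\xi_1,\dots,\xi_D)\mapsto\bigl(P(z_i)+dF_{z_i}\xi_i\bigr)_{i}\label{eq:reg}
\end{equation}
is onto. This is a Zariski-open condition on $X^D$.

\begin{lemma}\label{lem:basic}
Suppose there are $D$ points that are $V$-regular.
\begin{enumerate}
\item[(a)] $\Ca_p(K,R)\geq D$.
\item[(b)] If the outputs are linearly independent and $K'>K$, then $\Ca_p(K',R)\geq D+R+\N_p(K')-\N_p(K+1)$.
\item[(c)] Let $\psi$ be another restricted polynomial of degree at most $p$. If $v(x_\nu)/\psi(x_\nu)\to0$ for all $v\in V$ along some sequence $x_\nu\in X$, then there are $D+1$ points that are $(V+\C\psi)$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\mathrm{ev}$ of Eq.~\eqref{eq:ev} is a submersion at $(F,z)$, where its value is zero. Its image contains a neighborhood of zero and is closed under scaling, so it is everything.

(b) First let $K'=K+1$. Choose $z'_1,\dots,z'_R$ such that the $F(z'_r)$ form a basis. Let $D+R$ targets be given. They are a linear image of a spanning configuration, so we may assume that they span $\C^R$. After reordering and a linear change of coordinates, the last $R$ targets are the $F(z'_r)$.

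The variations $P=AF$, with $A$ a constant matrix, vanish at the $z_i$ and are arbitrary at the $z'_r$. So evaluation at all $D+R$ points is a submersion. Some map therefore attains the last $R$ targets and $\epsilon$ times the first $D$, for a small $\epsilon\neq0$. Its degree-$p$ homogenization has $K+1$ variables, and its image is a cone containing all the targets.

To pass from $j$ to $j+1$ variables, add $u_{j+1}F_1$ to the map, with $\deg F_1\leq p-1$. This leaves the values on $u_{j+1}=0$ unchanged and fits arbitrary values at $\N_{p-1}(j+1)$ further general points.

(c) The functions $v-v(x_\nu)\psi/\psi(x_\nu)$ vanish at $x_\nu$ and tend to $v$ at the old points. For large $\nu$ they can replace $V$ in Eq.~\eqref{eq:reg} without losing surjectivity. Multiples of $\psi$ supply the values at the new point $x_\nu$.
\end{proof}

\paragraph*{\textbf{Degree at least three.}}
We share the latent coordinates among the outputs by McNaughton's wrap-around scheduling rule~\cite{McN}, and show that this schedule is the unique leading term of a determinant. Leading-term arguments of this kind are familiar from secant varieties~\cite{Dra}. Monomial curves were used for a related interpolation problem in Ref.~\cite{Hui}.

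\begin{proposition}\label{prop:high}
Let $e\geq1$, $p>2e$ and $2\leq K<R$. Put $n=K-1$, $S=R-n$ and $k=\lceil R/(en)\rceil$. Then
\begin{equation}
\Ca_p(K,R)\geq\N_p(K)-n\N_e(K)+\left\lfloor\frac nS N'\right\rfloor,\qquad N'=\N_p(K-k)-(K-k)\N_e(K-k).\label{eq:high}
\end{equation}
\end{proposition}

\begin{proof}
Put $E=\lfloor nN'/S\rfloor$. Since $\Ca_p(K,R)\geq\N_p(K)$, we may assume $E\geq1$, and hence $k\leq K$.

\emph{The curve.} Let $d=p-e$ and $\Delta=d^{K-k}$. Let $X$ be the curve $u_j=\tau^{d^{j-1}}$. It is cut out by $G_j=u_{j+1}-u_j^d$, $1\leq j\leq n$, whose differentials are independent everywhere. The space $V$ of all restricted polynomials of degree at most $p$ is spanned by powers of $\tau$.

Monomials divisible by none of $u_1^d,\dots,u_n^d$ give distinct powers, so $\dim V\geq\N_p(K)-n\N_e(K)$. Applying the same count to the first $K-k$ variables shows that at least $N'$ of the exponents in $V$ are below $\Delta$.

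Since $e<d$, the monomials $1$ and $u_j^a$, for $K-k<j\leq K$ and $1\leq a\leq e$, restrict to distinct powers of $\tau^\Delta$. List them as $\lambda_0,\dots,\lambda_{ek}$, with exponents $0=w_0<\dots<w_{ek}$ in $\tau$.

\emph{The outputs.} Let $D'=\lceil RE/n\rceil$. Then $1\leq D'-E\leq N'$ and $D'\leq ekE$. Let $V'\subset V$ be spanned by the $D'-E$ lowest powers. Their exponents lie in $[0,\Delta)$.

Order the pairs $(j,i)\in\{1,\dots,n\}\times\{1,\dots,D'\}$ lexicographically, and call the first $RE$ of them \emph{slots}. Let $\pi_0$ send the first $E$ slots to $1$, the next $E$ to $2$, and so on up to $R$. Let $I_j$ be the interval of values $\pi_0(j,\cdot)$, ignoring any $j$ that has no slots. Then $|I_j|\leq ek+1$ and $\max I_j\leq\min I_{j+1}$. Define
\[
F_r=\sum_{j:\,r\in I_j}\lambda_{r-\min I_j}\,G_j,\qquad1\leq r\leq R.
\]
These outputs have degree at most $p$ and vanish on $X$. A pair $r,r+1$ lies in at most one $I_j$. We can therefore choose integers $\chi_r$ with $\chi_{r+1}-\chi_r\geq\Delta$ and $\chi_r-\chi_{\min I_j}=w_{r-\min I_j}$ for $r\in I_j$.

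\emph{The determinant.} We claim that the points $\tau_i=\zeta^i$, $1\leq i\leq D'$, are $V'$-regular for large $\zeta$. The rows of Eq.~\eqref{eq:reg} are indexed by pairs $(i,r)$. Divide row $(i,r)$ by $\tau_i^{\chi_r}$, and keep two kinds of columns.
\begin{itemize}
\item For each slot $(j,i)$, take a displacement of point $i$ that changes only $G_j$ to first order. After scaling, this column has entry $1$ in the rows $(i,r)$ with $r\in I_j$.
\item For each $r$ and each $\tau^v\in V'$, take the variation $\tau^v$ of $F_r$. This column has entry $\zeta^{i(v-\chi_r)}$ in row $(i,r)$, for every $i$. Call $v-\chi_r$ its \emph{level}.
\end{itemize}
All other entries vanish, and the matrix is square. If $r<r'$, every level belonging to $r$ exceeds every level belonging to $r'$.

A nonzero term of the determinant assigns an output $\pi(j,i)\in I_j$ to each slot. The assignment is strictly increasing in $j$ and uses each output exactly $E$ times. The remaining rows of each output are matched with its levels. The term is $\pm$ a power of $\zeta$, and $\pi_0$ is an admissible assignment because $E\leq D'$.

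Take a term with the largest exponent, and suppose that $\pi(j,i)>\pi(j,i')$ for some $j$ and some $i<i'$. For these $i,i'$, exchange the two values at every $j$ where this inequality holds. The sequences $\pi(\cdot,i)$ and $\pi(\cdot,i')$ become their entrywise minimum and maximum, so they remain strictly increasing. (If $i$ has one more slot than $i'$, that last entry is unchanged.)

Let $A$ be the set of outputs that point $i$ gains, and $A'$ the set it loses. Point $i'$ loses $A$ and gains $A'$. Move the level columns matched with $(i,r)$, $r\in A$, to $(i',r)$, and those matched with $(i',r)$, $r\in A'$, to $(i,r)$. This gives another nonzero term.

The sets $A,A'$ are disjoint, nonempty and of equal size. Since $\pi(\cdot,i)$ has decreased entrywise, the $s$th smallest element of $A$ is less than the $s$th smallest element of $A'$, for each $s$. The exponent changes by $i'-i$ times the difference between the sum of the moved levels of $A$ and that of $A'$. This is positive, a contradiction.

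Hence $\pi$ is nondecreasing in the lexicographic order, which forces $\pi=\pi_0$. By the rearrangement inequality, the best matching of levels within each output is unique. So the determinant has a unique leading term, which proves the claim.

Finally, add the other powers in $V$ in increasing order, using Lemma~\ref{lem:basic}(c) with $\tau\to\infty$. This gives $\dim V+E$ regular points, and Lemma~\ref{lem:basic}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap} for $p\geq3$]
Put $K=\kappa+c_p$. We may assume $K<R$, so that $S\geq2$.

For $c_p=4$, take $e=1$. For $j\geq0$ we have $\N_p(j)-\N_p(j-2)\geq\N_2(j)+\N_2(j-1)=(j+1)^2$. Thus $\N_p(j)-j\N_1(j)\geq\N_p(j-2)$ for all $j$. The piecewise linear extension of $\N_p$ is convex and nondecreasing, and $kn\leq2R$. Before rounding, the right side of Eq.~\eqref{eq:high} is therefore at least
\[
\frac RS\left[\frac SR\N_p(K-2)+\frac nR\N_p(K-2-k)\right]\geq\frac RS\N_p(K-4)\geq\frac{R\,\N_p(\kappa)}{R-\kappa}.
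\]

For $p\geq6$ and $c_p=1$, take $e=2$. Now $n=\kappa$, and it suffices to show that
\begin{equation}
\N_{p-1}(n+1)\geq n\N_2(n+1)+\frac nS\bigl[\N_p(n)-\N_p(K-k)+(K-k)\N_2(K-k)\bigr].\label{eq:six}
\end{equation}
If $S\leq n$, then $k=1$. Since $S\geq2$, the left side minus the right side is at least
\[
\N_5(n+1)-n\N_2(n+1)-\frac{n^2}2\N_2(n)=\frac{n+2}{120}\bigl[(n^2-6n-4)^2+n^2+114n+344\bigr]>0.
\]
If $S>n$, then $1\leq k-1\leq S/n$. Since $\N_p(n)-\N_p(K-k)\leq(k-1)\N_{p-1}(n)$, the last term of Eq.~\eqref{eq:six} is at most $\N_{p-1}(n)+(n-1)\N_2(n-1)$. The difference is then at least
\[
\N_4(n+1)-n\N_2(n+1)-(n-1)\N_2(n-1)=\frac1{24}\bigl[(n^2-5n-7)^2+24n+71\bigr]>0.\qedhere
\]
\end{proof}

\paragraph*{\textbf{Degree two.}}
Quadratic outputs leave no room for the multipliers $\lambda_a$, so a different construction is needed. We use a vector-bundle form of the stationarity argument of Blomenhofer and Casarotti~\cite{BC}, who trace it to \AA dlandsvik and Nenashev.

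\begin{lemma}\label{lem:stat}
Let a group act on an irreducible variety $X$ and compatibly on a vector bundle of rank $S\geq1$ over $X$. Let $Q$ be the $\C(X)$-vector space of rational sections, and let $H$ be an invariant finite-dimensional complex space of sections. Suppose that for every invariant subspace $Q'\subset Q$, the image of $H$ in $Q/Q'$ has complex dimension at least $\mu\dim_{\C(X)}(Q/Q')$. Then $H$ takes arbitrary values at $D$ general points whenever $D\leq\mu-S/2$.
\end{lemma}

\begin{proof}
For general $x_1,x_2,\dots$, let $H_j\subset H$ consist of the sections vanishing at $x_1,\dots,x_j$. Let $Q(x_1,\dots,x_j)$ be their span in $Q$, and $r_j$ its dimension. Then $\dim H_j-\dim H_{j+1}=r_j$, and the $r_j$ are nonincreasing and eventually zero. Let $a$ be the first index with $r_a<S$. Evaluation at $a$ general points is onto.

Let $b\geq a$ be the first index with $r_b=r_{b+1}$. Adding a general point to $x_1,\dots,x_b$ does not change the span, so neither does replacing one of them by a general point. Replacing them one at a time shows that $Q'=Q(x_1,\dots,x_b)$ is independent of the general points. It is therefore invariant.

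For $j<b$, the space $H_j\cap Q'$ contains $H_b$ and so spans $Q'$. Each of the first $b$ points thus imposes $r_b$ conditions on $H\cap Q'$. Put $s=S-r_b\geq1$. The numbers $r_j-r_b$ for $a\leq j<b$ are distinct and less than $s$, so
\[
\mu s\leq\dim H-\dim(H\cap Q')=\sum_{j<b}(r_j-r_b)\leq as+\frac{s(s-1)}2.
\]
Hence $a\geq\mu-S/2$.
\end{proof}

\begin{proposition}\label{prop:two}
There is an absolute constant $C$ such that, for $1\leq K<R$,
\begin{equation}
\Ca_2(K,R)\geq\frac{K^2/2-CK}{1-K/R+C/K}.\label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
All implied constants below are absolute. If $R\geq K^2/100$, the bound follows from $\Ca_2\geq\N_2(K)$ once $C\geq100$. So assume $R<K^2/100$, and define $m$ by $1/m=K/R-10/K$. Then $1/m>0.9K/R$, which gives
\begin{equation}
1<m<\min\{1.12R/K,\;K/90\},\qquad m(K-4m)\geq R.\label{eq:m}
\end{equation}

A \emph{block} of order $q$ has variables $u_1,\dots,u_{q-1},s$. With $u_0=1$, it carries the $\binom q2$ linearly independent quadrics
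\[
\Phi_{aa'}=\begin{cases}u_au_{a'}-u_{a+a'},&a+a'<q,\\ u_au_{a'}-s\,u_{a+a'-q},&a+a'\geq q,\end{cases}\qquad1\leq a\leq a'<q.
\]
They vanish on the curve $u_a=\tau^a$, $s=\tau^q$.

\medskip
\emph{Case 1: $m\geq\sqrt K$.} Take $q=\lceil2m\rceil$ and $J=\lfloor(K-1)/q\rfloor$ blocks with disjoint variables. Let $X$ be the product of their curves, with coordinates $\tau_1,\dots,\tau_J$. Use all $R'=J\binom q2$ quadrics as outputs. Since $q\leq3m$ and $J\leq m$, we have $R'\geq m(Jq-J)\geq m(K-4m)\geq R$.

The space $V$ of restricted quadratic polynomials has a basis consisting of $1$, the $\tau_b^a$ with $1\leq a\leq2q$, and the $\tau_b^a\tau_{b'}^{a'}$ with $b<b'$ and $1\leq a,a'\leq q$. So $\dim V=\N_2(Jq)-R'$.

Fix a block $b$. Let $V'$ be spanned by the basis monomials not involving $\tau_b$. Its dimension $M$ is at least $q^2\binom{J-1}2\geq(K-3q)^2/2$.

The $q$ points with $\tau_b^q=1$ are the vertices of a simplex in the hyperplane $s=1$. On that hyperplane, the $\Phi_{aa'}$ form a basis of the quadrics vanishing at the vertices. After a constant change of basis they become the products $y_ay_{a'}$, $a<a'$, of barycentric coordinates. At vertex $a$, the $q-1$ products involving $y_a$ have independent differentials, and the other products have zero differential.

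Place $\lfloor M/(q-2)\rfloor$ points over each vertex, with the other coordinates general. Displacements within the hyperplane adjust the output $y_ay_{a'}$ freely over the vertices $a$ and $a'$, without affecting other outputs. At most $M$ points remain for this output, and $V'$ interpolates on them. So the points are $V'$-regular for the outputs of block $b$.

Add the other monomials by Lemma~\ref{lem:basic}(c), in a lexicographic order with $\tau_b$ most significant. The number of regular points becomes at least $\dim V+2M/(q-2)-q\geq\dim V+M/m-q$.

As $X$ is irreducible, a general tuple of this size is regular for every block. The blocks have disjoint variables, so it is regular for all outputs together. Lemma~\ref{lem:basic}(b) gives
\[
\Ca_2(K,R)\geq\N_2(Jq)+\frac Mm-q+\N_2(K)-\N_2(Jq+1)\geq\frac{K^2}2\Bigl(1+\frac1m\Bigr)-O(K).
\]
Since $m^{-2}\leq1/K$, this is at least $(K^2/2-O(K))/(1-1/m)$, as required.

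\medskip
\emph{Case 2: $m<\sqrt K$.} Rounding $2m$ to an integer is now too costly, so we couple the blocks. Let $\ell=\lceil2m\rceil-1\geq2$, let $k\in\{\ell,\ell+1\}$ be even, and put $q=k+1$. Take $J=\lfloor(K-2)/k\rfloor$ blocks and put $n=kJ$. By Eq.~\eqref{eq:m},
\[
m\leq k\leq2m+1\leq3m,\qquad n\geq K-4m\geq0.95K,\qquad J\geq28.
\]
In block $b$ substitute $s=t-b$, with one common variable $t$. There are then $n+1$ variables. Let $X$ be the curve $\tau_b^q=t-b$, $\tau_b\neq0$, $1\leq b\leq J$. It is irreducible by Kummer theory, because the $t-b$ are distinct primes of $\C[t]$.

Let $\Gamma$ be the group that multiplies each $\tau_b$ by a $q$th root of unity. Its characters are indexed by $\mathbb Z_q^J$. The space $V$ of restricted quadratic polynomials contains a nonzero function of each character with at most two nonzero entries.

\emph{The outputs.} The \emph{class} of $\Phi_{aa'}$ is $a+a'\bmod q$. Each class of a block has $k/2$ members. Put $L=\lceil J/k\rceil$, and partition the blocks into groups with sizes in $[L,2L)$.

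For a group of $J'$ blocks, let $h=\lceil(2m-\ell)J'\rceil\leq J'$. Choose an $h\times J'$ matrix $(A_{jb})$ with all maximal minors nonzero. The outputs of the group are the quadrics of classes $1,\dots,\ell$ in each of its blocks, together with the \emph{mixed} outputs
\[
\sum_bA_{jb}\Phi^{(b)}_{a,q-a},\qquad1\leq j\leq h,\quad1\leq a\leq k/2.
\]
With $\theta=h/J'$, their number is $m'kJ'$, where $m'=(\ell+\theta)/2\in[m,m+1/(2L)]$. In total there are $R'\geq mn\geq R$ linearly independent outputs.

Label each output by its character $\gamma\in\mathbb Z_q^J$. Mixed outputs have label $0$. Class $c$ of block $b$ has the label whose only nonzero entry is $c$, in position $b$.

We now fix one group and displace only its $u$ variables. This does not affect the outputs of other groups. Write the displacement in a block as $\delta u_a=\tau^a\xi_a$, with $\xi_0=0$ and indices modulo $q$. Then
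\[
d\Phi_{aa'}=\tau^{a+a'}(\xi_a+\xi_{a'}-\xi_{a+a'}).
\]
Suppose these vanish on two classes $c,c'$ with $c'-c\in\{1,2\}$. Subtracting the relations gives $\xi_{a+c'-c}-\xi_a=\xi_{c'}-\xi_c$ for all $a$. Summing over $a$ shows that this constant is zero. Since $q$ is odd, it follows that $\xi=0$. Call such a pair of classes \emph{good}.

In particular, the Jacobian of the group is injective everywhere on $X$. Its cokernel is a vector bundle of rank $S\leq m'kJ'\leq3m(J+k)\leq12K$. Let $Q$ be its space of rational sections. Let $H$ be spanned by the images of $ve_r$, where $v\in V$ and $e_r$ is the basis vector of output $r$.

Giving $e_r$ the character opposite to its label makes the Jacobian equivariant. So $\Gamma$ acts on the bundle and preserves $H$. Points at which $H$ takes arbitrary values are regular for the group.

\emph{A spanning inequality.} Let $\bar Q$ be any quotient of $Q$. Let $W_\gamma\subset\bar Q$ be the span of the images of the $e_r$ with label $\gamma$; it is zero if the group has no such output. Dimensions of subspaces of $\bar Q$ are taken over $\C(X)$. We claim that
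\begin{equation}
\sum_\gamma\dim W_\gamma\geq\sigma\dim\bar Q,\qquad\sigma=\frac{m'}{m'-1}.\label{eq:span}
\end{equation}

Select labels at random as follows. With probability $1/m'$, select the label $0$, declare $h$ uniformly chosen blocks of the group \emph{special}, and in each of them select class $1$ or $2$ with equal probability. Otherwise no block is special.

In each nonspecial block, select the two ends of an edge of the cycle $1,3,5,\dots,6,4,2$ on $\{1,\dots,\ell\}$. The closing edge $\{2,1\}$ has relative weight $1-\theta$, and all other edges have weight $1$. (For $\ell=2$ the cycle has two parallel edges.) A block is nonspecial with probability $1-\theta/m'=(\ell-\theta)/(2m')$. So each edge occurs with probability equal to its weight divided by $2m'$, and every label of the group is selected with probability exactly $1/m'$.

There are always $kJ'$ selected outputs, and their Jacobian is invertible. Indeed, a displacement in its kernel vanishes on the nonspecial blocks, because each edge is a good pair. The nonzero minors of $A$ then force the class-$0$ differentials to vanish on each special block, and $\{0,1\}$ and $\{0,2\}$ are good pairs. The unselected $e_r$ therefore span $Q$. Taking expectations gives $(1-1/m')\sum_\gamma\dim W_\gamma\geq\dim\bar Q$, which is Eq.~\eqref{eq:span}.

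\emph{Counting sections.} Now let $\bar Q$ be the quotient by an invariant subspace, and let $\bar H$ be the image of $H$. It is the direct sum of its character spaces $\bar H_\omega$. Moreover, $\dim_\C\bar H_\omega$ is at least the dimension of the sum of those $W_\gamma$ for which $\omega+\gamma$ has at most two nonzero entries.

Choose a uniformly random triple $\gamma_1,\gamma_2,\gamma_3$ of characters, each with one nonzero entry, in three distinct positions among all $J$ blocks. Let $Y$ be the sum of all $W_\gamma$ with $\gamma\neq0$ supported at the position of $\gamma_1$ or of $\gamma_2$. Put $y=\mathbb E\dim Y$ and $M=k^2\binom J2=n(n-k)/2$.

The characters $\omega$ with two nonzero entries contribute at least $M\,\mathbb E\dim(Y+W_0)$ to $\dim_\C\bar H$. Those with three nonzero entries contribute at least
\[
T=\tfrac13Mk(J-2)\,\mathbb E\dim(W_{\gamma_1}+W_{\gamma_2}+W_{\gamma_3}).
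\]
The dimension of a sum of three subspaces is at least the sum of their dimensions modulo the other two. By symmetry, the last expectation is at least $3\,\mathbb E\dim\bigl((W_{\gamma_3}+Y)/Y\bigr)$. Hence $T\geq M\,\mathbb E\sum_{\gamma\neq0}\dim\bigl((W_\gamma+Y)/Y\bigr)$. Adding the two contributions and applying Eq.~\eqref{eq:span} to $\bar Q/Y$ gives
\[
\dim_\C\bar H\geq M\bigl[y+\sigma(\dim\bar Q-y)\bigr].
\]
Also $y\leq2k\,\mathbb E\dim W_{\gamma_1}$, so $\dim_\C\bar H\geq T\geq M(J-2)y/6$. Eliminating $y$, we find
\[
M\dim\bar Q\leq\left[1-\frac1{m'}+\frac6{m'(J-2)}\right]\dim_\C\bar H.
\]
Here $1/m-1/m'\leq k^2/(2nm^2)\leq4.5/n$, and $6/(m'(J-2))\leq7/(mJ)\leq21/n$. The bracket is therefore at most $\delta=1-K/R+37/K$, and $\delta\leq1$.

\emph{Conclusion.} By Lemma~\ref{lem:stat}, $\lfloor M/\delta-6K\rfloor$ general points are regular for each group, and hence for all outputs together. Also $R'\geq mn\geq(k-1)n/2=n^2/2-M-n/2$. Lemma~\ref{lem:basic}(b) gives
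\[
\Ca_2(K,R)\geq\frac M\delta+R'+\frac{K^2-n^2}2-O(K)\geq\frac{K^2}{2\delta}-\Bigl(\frac{K^2}2-M\Bigr)\frac{1-\delta}\delta-O(K).
\]
Since $K^2/2-M=O(mK)=O(R)$ and $1-\delta\leq K/R$, this is at least $(K^2/2-O(K))/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap} for $p=2$]
Take $C$ to be an integer, and put $c_2=2C+2$ and $K=\kappa+c_2$. We may assume $K<R$. Let $\eta=1-\kappa/R$. Since $1/K\leq1/R+\eta/K$, the denominator in Eq.~\eqref{eq:two} equals $\eta-c_2/R+C/K\leq\eta(1+C/K)$. Therefore
\[
\Ca_2(K,R)\geq\frac{(K-2C)(K-C)}{2\eta}\geq\frac{(\kappa+2)^2}{2\eta}\geq\frac{R\,\N_2(\kappa)}{R-\kappa}.\qedhere
\]
\end{proof}

\begin{corollary}[Fixed degree]
Let $p\geq2$, and let $\kappa_0$ be the positive root of Eq.~\eqref{eq:kappa}. Every $f$ of rank $R$ has $K_{\min}\leq\lceil\kappa_0\rceil+c_p$, and almost every such $f$ has $K_{\min}\geq\kappa_0-p$.
\end{corollary}

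\begin{proof}
For $K=\lceil\kappa_0\rceil\leq R$ we have $R\N_p(K)-K(K+1)\geq R(\N_p(K)-K-1)\geq RK^p/p!$. So Eq.~\eqref{eq:count} holds, and $K_*\leq\lceil\kappa_0\rceil$. Conversely, Eq.~\eqref{eq:count} and $\N_p(K)\leq(K+p)^p/p!$ give $K_*+p\geq\kappa_0$.
\end{proof}

\begin{corollary}[Saturation at small rank]
Let $p\geq2$ and $K=K_p(D)$. If $R\geq K+K(K+1)/p$, then almost every $f$ of rank $R$ has $K_{\min}\in\{K-1,K\}$.
\end{corollary}

\begin{proof}
Let $\kappa=K_*\leq K$. We may assume $D>1$, so that $\kappa\geq1$. Then $R-\kappa\geq\kappa(\kappa+1)/p$, and Eq.~\eqref{eq:count} gives
\[
D\leq\N_p(\kappa)\Bigl(1+\frac\kappa{R-\kappa}\Bigr)\leq\N_p(\kappa)\Bigl(1+\frac p{\kappa+1}\Bigr)=\N_p(\kappa+1).
\]
Thus $K_*\geq K-1$. Now apply Eqs.~\eqref{eq:lower} and \eqref{eq:old}.
\end{proof}

The numerical values in the main text follow. For $p=2$ and $R^2=2D$, the ratio $x=\kappa_0/R$ solves $x^2+x=1$, so $x=0.618\ldots$. For $D=2^p$, Ref.~\cite{WPF} gives $K_p(D)\sim\alpha_0p$ with $\alpha_0=0.2938\ldots$. Since $\alpha_0+\alpha_0^2<0.39$, the second corollary applies to all $R\geq0.39p$ once $p$ is large.

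\end{document}
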